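# Almost no terminal-free E-pattern language over two letters has a telltale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reidenbach proved that the terminal-free E-pattern languages over a binary alphabet are not learnable from positive data, by exhibiting one that has no telltale. We show that his example is typical: if these languages are counted by the length of their shortest patterns, those with a telltale have density 0. For a random terminal-free pattern with $n$ variables, each occurring $m\ge2$ times, we prove that telltales over two letters appear at a sharp threshold, namely $m=(1+o(1))\log_2 n$. Two further results mark the limits of these findings. A succinct pattern that has a telltale and uses no variable more than $m$ times can have $2^{m^{2+o(1)}}$ variables, but not more. Moreover, a subclass of density 1 is learnable.

*Key words:* pattern languages, inductive inference, telltales, random patterns

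## 1 Introduction

A terminal-free pattern is a finite string of variables. Its *E-pattern language* consists of the words obtained by replacing the variables with possibly empty words, equal variables being replaced equally. Over the letters $\mathtt a$ and $\mathtt b$, the pattern $x_1x_2x_2x_1$ thus generates $\mathtt{abba}$, $\mathtt{abbbab}$ and $\mathtt{aa}$, but neither $\mathtt{ab}$ nor $\mathtt{aabb}$. Pattern languages, in whose general form the pattern may also contain letters, are due to Angluin [1]. Empty replacements were first admitted by Shinohara [19].

In Gold's model [8], a learner reads an enumeration of an unknown language and must eventually settle on a correct description. Since it sees no counterexamples, it may be trapped in a hypothesis that is too large. Angluin [2] showed that every member $L$ of a learnable class therefore has a *telltale*: a finite subset that lies in no proper sublanguage of $L$ from the class.

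Reidenbach [16] discovered that, over two letters, the language of $x_1^2x_2^2x_3^2$ has no telltale among the terminal-free E-pattern languages. For each finite sample he constructs a *passe-partout*, a pattern that covers the sample and generates a smaller language. In [17] he characterised the telltales of terminal-free patterns and proved that, over three or more letters, they always exist. Gao [7] showed that the passe-partouts for $x_1^2x_2^2x_3^2$ need not use any variable more than four times. Mousawi and Zilles [13,14] found languages without telltales for two kinds of relational patterns. These negative results rest on individual patterns and explicit families, and we know of no earlier estimate of the proportion of patterns affected.

Two remarks in [16] invite such an estimate. The first is that the proof extends to infinitely many patterns, such as longer products of squares. The second concerns the quasi-regular patterns, in which all variables have the same frequency $m$, and whose languages are learnable by a theorem of Mitchell [12]. Reidenbach suggests that they owe this to the absence of passe-partouts from the class, rather than to their own structure.

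We determine how far both remarks carry for terminal-free patterns over two letters. First, almost every language lacks a telltale (Theorem 6). Second, a random quasi-regular pattern with $n\to\infty$ variables has, with probability tending to 1, no telltale if $2\le m\le(1-\delta)\log_2n$, and a telltale if $m\ge(1+\delta)\log_2n$, for every fixed $\delta>0$ (Theorem 8). So the suggested explanation describes the typical pattern below the threshold, and fails above it. Section 4 shows what cannot be improved: exceptional patterns with telltales exist far beyond the threshold, and a suitable learner still identifies almost all languages.

## 2 Preliminaries

Throughout, $\Sigma=\{\mathtt a,\mathtt b\}$, $X=\{x_1,x_2,\dots\}$ is the set of variables, $\mathbb N=\{0,1,\dots\}$, and $\varepsilon$ is the empty word. A *pattern* is a word $\alpha\in X^+$; thus all our patterns are terminal-free. Its set of variables is $\mathrm{var}(\alpha)$, and the *frequency* of a variable is its number of occurrences. A *substitution* is a morphism $\sigma:X^*\to\Sigma^*$, and $L(\alpha)$ is the set of all words $\sigma(\alpha)$. These languages form the class $\mathrm{ePAT}_{\rm tf}$. A pattern is *succinct* if no shorter pattern has the same language, and *$m$-quasi-regular* if all its variables have frequency $m$.

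**Fact 1 (Jiang, Salomaa, Salomaa, Yu [11])** *$L(\beta)\subseteq L(\alpha)$ iff $\phi(\alpha)=\beta$ for some morphism $\phi:X^*\to X^*$. In particular, inclusion is decidable.*

A *text* for $L$ is an infinite sequence whose set of members is $L$. A *strategy* is a computable map from finite sequences of words to patterns. It *identifies* $L$ if, on the initial segments of each text for $L$, it converges to a pattern for $L$. A class is *learnable* if one strategy identifies all its members. A *telltale* for $L$ in respect of a class $\mathcal C$ is a finite $T\subseteq L$ such that no $L'\in\mathcal C$ satisfies $T\subseteq L'\subsetneq L$.

**Fact 2 (Angluin [2])** *An indexed family of non-empty languages with uniformly decidable membership and inclusion is learnable iff each member has a telltale in respect of the family.*

Unless a class is named, telltales are in respect of $\mathrm{ePAT}_{\rm tf}$. Admitting competing patterns with letters would not affect their existence, since $\varepsilon$ can be added to any telltale.

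Let $\mathcal L_N$ be the set of languages of patterns of length at most $N$. The *density* of a class $\mathcal C$ is the limit of $|\mathcal C\cap\mathcal L_N|/|\mathcal L_N|$, if it exists. We write *whp* for "with probability tending to 1".

A variable of $\alpha$ is *essential* if deleting it changes the language. By Fact 1, $y$ is inessential iff some morphism fixes $\alpha$ and erases $y$. A variable $x$ is *tied* if, for some $z\ne x$, all occurrences of $x$ are directly followed by $z$, or all are directly preceded by $z$. The next lemma belongs to the known theory of fixed points of morphisms (cf. [10,17,18]).

**Lemma 3** *Let $\alpha$ be a pattern.*

1. *Every morphism fixing $\alpha$ has a positive power $\chi$ with this property: each $x\in\mathrm{var}(\alpha)$ with $\chi(x)\neq\varepsilon$ occurs once in $\chi(x)$, and not in the image of any other variable of $\alpha$.*
2. *$\alpha$ is succinct iff all its variables are essential. Succinct patterns with the same language differ by a renaming.*
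3. *If $y$ is inessential, some variable is tied. If $\alpha$ is also quasi-regular, $y$ itself is tied.*

**PROOF.** (1) All powers map the variables of $\alpha$ to factors of $\alpha$, so some power $\chi$ is idempotent on $\mathrm{var}(\alpha)$. Let $\pi$ delete the variables that $\chi$ erases. Then $\pi\chi$ fixes $\pi(\alpha)$. It erases no variable of $\pi(\alpha)$, because $\chi\pi\chi=\chi$. Hence it is the identity on these variables.

(2) The variables of a succinct pattern are clearly essential. Conversely, let all variables be essential, and let $\phi(\alpha)=\beta$ and $\psi(\beta)=\alpha$. Then $\psi\phi$ erases no variable of $\alpha$, so it is the identity on $\mathrm{var}(\alpha)$. Thus $|\alpha|\le|\beta|$, and in case of equality $\phi$ is a renaming.

(3) Take $\chi$ as in (1) with $\chi(y)=\varepsilon$. Then $y$ occurs in some $\chi(x)$ with $x\ne y$, so $|\chi(x)|\ge2$. The occurrences of $x$ in $\alpha=\chi(\alpha)$ lie one in each copy of $\chi(x)$, so $x$ is tied. If $x$ and $y$ have equal frequency, the same holds for $y$. □

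**Definition 4 (Witness)** *A substitution $\sigma$* marks *$y\in\mathrm{var}(\alpha)$ by a letter if this letter occurs exactly once in $\sigma(y)$, and not in the image of any other variable of $\alpha$. A word $w\in L(\alpha)$ is a* witness *for $y$ if every $\sigma$ with $\sigma(\alpha)=w$ marks $y$ by some letter.*

For succinct patterns the following criterion is Reidenbach's [17], and the passe-partout comes from [16]. We include a proof because we need it for arbitrary patterns.

**Lemma 5** *If each variable of $\alpha$ has a witness, then one witness per variable yields a telltale for $L(\alpha)$. If some essential variable has no witness, then $L(\alpha)$ has no telltale.*

**PROOF.** Let $\beta=\phi(\alpha)$ generate the witnesses. If $\tau(\beta)$ is the witness for $y$, then $\tau\phi$ marks $y$. So some variable $z_y$ occurs once in $\phi(y)$ and in no other $\phi(x)$. Mapping each $z_y$ to $y$ and erasing all other variables turns $\beta$ into $\alpha$. Hence $L(\beta)=L(\alpha)$.

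Now let $y$ be essential and without a witness, and let $\mathrm{var}(\alpha)=\{x_1,\dots,x_n\}$. Write a finite subset of $L(\alpha)$ as $W=\{\sigma_1(\alpha),\dots,\sigma_t(\alpha)\}$, where no $\sigma_i$ marks $y$. We may assume that $W$ contains a non-empty word. Let $\bar\sigma_i$ replace $\mathtt a$ and $\mathtt b$ with two variables reserved for $i$, and put
$$\phi(x)=\bar\sigma_1(\sigma_1(x))\cdots\bar\sigma_t(\sigma_t(x)),\qquad \beta=\phi(\alpha).$$
Then $W\subseteq L(\beta)\subseteq L(\alpha)$, and each variable of $\phi(y)$ occurs at least twice in $\phi(x_1\cdots x_n)$. Suppose that $\psi(\beta)=\alpha$, and let $\chi=\psi'\phi$ be the power of $\psi\phi$ from Lemma 3. As $y$ is essential, it occurs in $\chi(y)$, and hence in $\psi'(z)$ for a variable $z$ of $\phi(y)$. So $y$ occurs at least twice in $\chi(x_1\cdots x_n)$, a contradiction. Thus $L(\beta)\ne L(\alpha)$. □

Finally, the word $\mathtt b^{g_0}\mathtt a\,\mathtt b^{g_1}\cdots\mathtt a\,\mathtt b^{g_f}$ has the *gap vector* $g=(g_0,\dots,g_f)$, and we put $|g|=\sum_ig_i$. For distinct variables $y,x$ of $\alpha$, let $w(y,x)$ be the word obtained from $y\mapsto\mathtt a$ and $x\mapsto\mathtt b$ with everything else erased. Let $v(y,x)$ be its gap vector. The substitution with $y\mapsto\mathtt a$ and $x\mapsto\mathtt b^{c_x}$ for all $x\neq y$ produces the gap vector $\sum_xc_x\,v(y,x)$.

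## 3 The Main Results

Over three or more letters every terminal-free E-pattern language has a telltale [17]. Over two letters almost none has:

**Theorem 6** *Over a binary alphabet, the languages in $\mathrm{ePAT}_{\rm tf}$ that have a telltale form a class of density 0.*

**Corollary 7** *Suppose that a strategy never converges, on a text for a language $L'\in\mathrm{ePAT}_{\rm tf}$, to a pattern for a proper superset of $L'$. Then the languages it identifies have density 0.*

**PROOF.** Let the strategy identify $L$. By the locking sequence lemma [3], some finite sequence of words of $L$ makes it output a pattern for $L$ and keep that pattern on all continuations within $L$. By assumption, this sequence begins no text for a proper sublanguage in $\mathrm{ePAT}_{\rm tf}$. So its words form a telltale. □

Our second result shows how much repetition of variables restores the telltale.

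**Theorem 8** *Let the alphabet be binary, let $m,n\ge2$, and let $\alpha$ be a uniformly random $m$-quasi-regular pattern with variables $x_1,\dots,x_n$.*

1. *If $n/(m^8\,2^m)\to\infty$, then whp $L(\alpha)$ has no telltale.*
2. *If $n\,m^{1/4}/2^m\to0$, then whp $L(\alpha)$ has a telltale of at most $n$ words of length $2m$.*

At $n\approx2^m$ the number of pairs $(y,x)$ reaches the number $\binom{2m}m$ of possible words $w(y,x)$. This count suggests the threshold but proves neither part. Part (1) must exclude witnesses of every length, and part (2) needs a witness even for the most unusually placed variable.

### 3.1 Proof of Theorem 6

Let $P_N$ be the set of patterns of length $N$, up to renaming, in which all frequencies are at least 2. These correspond to the partitions of an $N$-set without singletons. Let $V_N$ be their number, with $V_0=1$.

The Bell numbers $B_N$ count all partitions. Joining all singletons with a new element shows that $B_N=V_N+V_{N+1}$. We use the classical estimate $B_{N+1}/B_N\sim N/\ln N$ (cf. [9]). It gives $V_N\le B_{N-1}=o(B_N)$, and so $V_{N+1}\sim B_N$. For $d_N=V_N/N!$ we obtain, with a constant $C$,
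$$d_{N-1}/d_N\sim\ln N,\qquad d_{N-j}\le(C\ln N)^jd_N\quad(N\ge3,\ 0\le j\le N).$$

**Lemma 9** *Let $\alpha$ be uniformly distributed in $P_N$, and fix $j\ge2$ and $t$. Then whp*

1. *at least $t$ variables have frequency $j$,*
2. *$\alpha$ is succinct, and*
3. *no factor of length 4 has two non-overlapping occurrences in $\alpha$.*

**PROOF.** (1) Let $Z_j$ count the variables of frequency $j$. Then
$$\mathbb EZ_j=\frac{d_{N-j}}{j!\,d_N}\sim\frac{(\ln N)^j}{j!},\qquad \mathbb E[Z_j(Z_j-1)]=\frac{d_{N-2j}}{j!^2\,d_N}\sim(\mathbb EZ_j)^2,$$
and Chebyshev's inequality applies.

(2) Since $\mathbb EZ_i\le(C\ln N)^i/i!$ for all $i$, whp no frequency exceeds $F=\lceil\ln^2N\rceil$. Suppose that such a pattern has a tied variable of frequency $i$. Deleting it leaves a member of $P_{N-i}$. We recover $\alpha$ by naming a side, a position, and $i-1$ further positions that carry the same variable. So these patterns have total probability at most
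$$\sum_{i=2}^F2NF^{i-1}\frac{V_{N-i}}{V_N}\le\sum_{i=2}^F2NF^{i-1}\Big(\frac{C\ln N}{N-F}\Big)^i=o(1).$$
Now apply Lemma 3.

(3) Deleting the second occurrence shows that there are at most $N^2B_{N-4}\sim N^2V_{N-3}=o(V_N)$ exceptions. □

A pattern with a variable of frequency 1 generates $\Sigma^*$, and $\sum_{i<N}V_i=o(V_N)$. By Lemmas 3(2) and 9(2), therefore, $|\mathcal L_N|\sim V_N$, and *a class has density 1 if it contains $L(\alpha)$ whp for $\alpha$ uniform in $P_N$.*

**PROOF of Theorem 6.** Fix a pattern $\gamma$ with two variables $y,z$ of frequency 2 and, for each $g\in\mathbb N^3$ with $|g|\in\{2,3\}$, a further variable $x_g$ with $v(z,x_g)=g$. It has eight variables of frequency 2 and ten of frequency 3.

Draw $\alpha$ from $P_N$ and condition on its multiset of frequencies. Up to renaming, $\alpha$ is then a uniformly random arrangement of a fixed multiset of variables. Its restrictions to disjoint sets of variables are independent and uniform. By Lemma 9(1), whp we can form any prescribed number of disjoint groups of variables with the frequencies of $\gamma$. Each group yields a copy of $\gamma$ with a fixed positive probability. Hence whp $\alpha$ is succinct and some restriction of it is a copy of $\gamma$.

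Consider a word generated from such an $\alpha$ by a substitution that marks $y$, say by $\mathtt a$. It contains $\mathtt a$ twice. Its gap vector $g$ has $|g|\ne1$, since no variable has frequency 1. So $g$ is a possibly empty sum of vectors whose entries add up to 2 or 3. The word is therefore also generated by mapping $z$ to $\mathtt a$, mapping the variables $x_{g'}$ to powers of $\mathtt b$, and erasing everything else. Thus $y$ has no witness, and Lemma 5 applies. □

### 3.2 Proof of Theorem 8 for many variables

Here and in Section 3.3 we regard the variables as independent uniform elements of $\Omega=[0,1]^m$. The coordinates of a variable are its *positions*, and reading all positions from left to right gives $\alpha$. The positions of $y$ cut $[0,1]$ into gaps of lengths $\ell_0(y),\dots,\ell_m(y)$, and this vector is uniform on the simplex. The vector $v(y,x)$ counts the positions of $x$ in these gaps.

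We use a continuous form of Talagrand's spread measures [20] (see also [6]), for which a standard second moment bound is sufficient.

**Definition 10 (Spread)** *A distribution on $\Omega^r$ is* $D$-spread *if, for every $I\subseteq\{1,\dots,r\}$, its marginal on $\Omega^I$ has a density bounded by $D^{|I|}$.*

**Lemma 11** *Let $A\subseteq\Omega^r$ carry a $D$-spread distribution. Among $t\,r\lceil rD\rceil$ independent uniform elements of $\Omega$, some $r$ distinct ones form a tuple in $A$, except with probability at most $e^{-t/3}$.*

**PROOF.** Let $f$ be the density, chosen to vanish outside $A$, and let $f_I$ be its marginals. Take $r$ groups of $q=\lceil rD\rceil$ elements. Let $Z$ be the average of $f$ over the tuples whose $i$th member is from the $i$th group. Then $\mathbb EZ=1$. For two tuples that agree exactly on $I$, the expected product is $\int f_I^2\le D^{|I|}$. Such pairs make up a fraction of at most $q^{-|I|}$. Hence $\mathbb EZ^2\le(1+D/q)^r\le e$, and $\Pr(Z>0)\ge1/e$. Repeat this $t$ times independently. □

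The next construction supplies the constant 2. Its spread does not depend on the length of the word to be generated.

**Lemma 12** *Let $g\in\mathbb N^{m+1}$ and $|g|=km$. There is a $2^m$-spread distribution of tuples $(y,z_1,\dots,z_k)$ with $\sum_jv(y,z_j)=g$.*

**PROOF.** Let $w$ have gap vector $g$. Draw $\tilde y,\tilde z_1,\dots,\tilde z_k$ independently and uniformly from $[0,\frac12]^m$. Let $s_1<\dots<s_m$ be the coordinates of $\tilde y$, let $t_1<\dots<t_{km}$ be those of all the $\tilde z_j$, and put $s_0=t_0=0$. Associate $s_i$ with the $i$th $\mathtt a$ of $w$ and $t_j$ with the $j$th $\mathtt b$.

If a letter ends a prefix of $w$ with $i$ letters $\mathtt a$ and $j$ letters $\mathtt b$, move its coordinate to the position $s_i+t_j$. This defines $y,z_1,\dots,z_k$. The positions increase along $w$, so $\sum_jv(y,z_j)=g$.

Fix a set $I$ of members of the tuple, and condition on the original coordinates of all other members. Consider the map from the original coordinates in $I$ to their positions. On a region where the orders of the $s$- and $t$-coordinates are fixed, it adds to each coordinate either a constant or a coordinate of an earlier letter. There it is affine and unitriangular, and so it preserves volume.

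The map is also injective, apart from ties, because it can be inverted along $w$. Suppose that a prefix has been decoded up to $s_i$ and $t_j$.

- If the next letter is $\mathtt a$, then $s_{i+1}$ is either given or equal to the next position of $y$ minus $t_j$.
- If the next letter is $\mathtt b$, compare the unused given $t$-coordinates with the numbers $p-s_i$, where $p$ runs through the unused positions of the $z$-members of $I$. Each candidate is at least the original coordinate it stands for, and the candidate of the next letter equals $t_{j+1}$. So the minimum reveals both $t_{j+1}$ and its owner.

The conditional density of the positions in $I$ is therefore at most $2^{m|I|}$. Averaging gives the claim. □

For very long words the variables must be reused, and so one variable $y$ has to serve many gap vectors. Put $K=3m^3$.

**Lemma 13** *Let $g\in\mathbb N^{m+1}$ and $|g|=km$ with $K\le k\le2K$. Let $\rho>0$, and fix $y$ with $\ell_i(y)\ge\rho g_i/|g|$ for all $i$. There is an $e\rho^{-m}$-spread distribution of tuples $(z_1,\dots,z_k)$ with $\sum_jv(y,z_j)=g$.*

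**PROOF.** Put $T=km$. Assign gaps to the $T$ coordinates uniformly at random, subject to gap $i$ being used $g_i$ times. Place each coordinate uniformly in its gap.

Consider $j$ members, which have $t=jm$ coordinates. Let $\Lambda$ be the largest ratio between the probability of an assignment to these coordinates and its probability under independent draws with weights $g_i/T$. The marginal density is at most $\Lambda\rho^{-t}$, so it suffices to show that $\Lambda\le e^j$.

If $j\le k/m$, comparing sampling without and with replacement gives
$$\ln\Lambda\le-\sum_{i<t}\ln\Big(1-\frac iT\Big)\le-\int_0^t\ln\Big(1-\frac uT\Big)du\le\frac{t^2}T\le j.$$
Otherwise, note that our assignment consists of $T$ independent draws conditioned on having the count vector $g$. This is the most likely of at most $(T+1)^m$ count vectors. Hence $\Lambda\le(6m^4+1)^m\le e^{3m^2}\le e^{k/m}\le e^j$. □

**PROOF of Theorem 8(1).** Set $x_1$ aside, and split the other variables into sets $Y$ and $Z$ of size at least $n/3$. We require the following.

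(a) Each $g\in\mathbb N^{m+1}$ with $|g|=km$ and $k<K$ equals $\sum_jv(y,z_j)$ for some distinct $y,z_1,\dots,z_k\in Z$.

(b) For each non-zero $h\in\mathbb N^{m+1}$ with $|h|\le(2K+1)m$, some $y\in Y$ has $\ell_i(y)\ge h_i/(2|h|)$ for all $i$. Call the first such variable $y_h$.

(c) For each such $h$, every $g\le h$ with $|g|=km$, $K\le k\le2K$ and $|h|\le(k+2)m$ is a sum of vectors $v(y_h,z)$ with $z\in Z$.

For (a) we use Lemmas 11 and 12. In (b), each variable qualifies with probability exactly $2^{-m}$, since the condition describes a copy of the simplex scaled by $\frac12$. For (c) we condition on $Y$ and use Lemmas 11 and 13 with $\rho=k/(2k+4)$, for which $e\rho^{-m}\le2^{m+2}$. Thus each single requirement fails with probability $\exp(-\Omega(n/(m^62^m)))$. There are $\exp(O(m\log m))$ of them, so whp all hold.

Now let $|g|=km$ with any $k\ge K$. Put $q=\lfloor k/K\rfloor$ and $K'=\lfloor k/q\rfloor$, so that $K\le K'<2K$. Write $k=k_1+\dots+k_q$ with $k_j\in\{K',K'+1\}$. The matrix $(g_ik_j/k)_{i,j}$ has integral row and column sums. By the integrality of network flows, its entries can be rounded up or down without changing these sums. This gives
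$$g=g^{(1)}+\dots+g^{(q)},\qquad|g^{(j)}|=k_jm,\qquad g^{(j)}\le h:=\lceil(K'+1)g/k\rceil .$$
Since $|h|\le(K'+2)m$, requirement (c) applies to all $g^{(j)}$ with the same $y_h$. So $g$ is a sum of vectors $v(y_h,z)$, with repetitions allowed.

Together with (a), this shows that every word with exactly $m$ letters $\mathtt a$ and length divisible by $m$ can be generated with $x_1$ erased. The same holds with the letters exchanged. Hence $x_1$ has no witness.

Finally, the right neighbours of the first two occurrences of $x_1$ are the same variable $z\ne x_1$ with probability at most $1/(n-1)$, and likewise for the left neighbours. So whp $x_1$ is not tied. It is then essential by Lemma 3, and Lemma 5 completes the proof. □

### 3.3 Proof of Theorem 8 for few variables

In this part $m\to\infty$. The word $w(y,x)$ is uniform among $\binom{2m}m$ words. Given $y$, the largest probability of a value of $w(y,x)$ is
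$$Q(y)=\max_{|g|=m}\ m!\prod_i\frac{\ell_i(y)^{g_i}}{g_i!}.$$
By exchanging the letters, the same is true of $w(x,y)$.

**Lemma 14** *For large $m$ and independent uniform elements of $\Omega$:*

1. $\mathbb EQ(y)\le0.494^m$;
2. $\Pr\big(w(y,x_j)=w(z,z_j)\text{ for }j=1,2,3\big)\le0.031^m$;
3. $\Pr\big(w(y,x_j)=w(z,x_j)\text{ for }j=1,2,3\big)\le0.19^m$.

*Bounds (2) and (3) also hold with the right-hand words $w(z_j,z)$ and $w(x_j,z)$, respectively.*

**PROOF.** We write $\lesssim$ for an inequality up to a factor polynomial in $m$.

(1) Let $E_0,\dots,E_m$ be independent exponential variables of rate $3/2$, with sum $S$. The vector $(E_i/S)_i$ is uniform on the simplex and independent of $S$, so we may take it as $(\ell_i(y))_i$. With $M(s)=\max_{k\in\mathbb N}s^k/k!$ we have $S^mQ(y)\le m!\prod_iM(E_i)$.

Now $M(s)=1$ on $[0,1]$ and $M(s)=s$ on $[1,2]$. Beyond that $M(s)\le2e^{s-2}$, since $(\ln M)'=\lfloor s\rfloor/s\le1$ between integers. Integration gives
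$$\mathbb EM(E_0)\le1+\tfrac23e^{-3/2}+\tfrac{10}3e^{-3}<1.315.$$
As $\mathbb ES^m=(2/3)^m(2m)!/m!$, we obtain $\mathbb EQ(y)\lesssim(1.5\cdot1.315/4)^m<0.4932^m$.

(2) Of the $(4m)!/m!^4$ arrangements of $y,x_1,x_2,x_3$, exactly $\prod_i\binom{f_i+g_i+h_i}{f_i,\,g_i,\,h_i}$ give the three gap vectors $f,g,h$. Let $A_k$ be the sum of the squared trinomial coefficients of order $k$, and let $A(t)=\sum_kA_kt^k$. Summing the squared probabilities bounds the probability in question by
$$\Big(\frac{m!^4}{(4m)!}\Big)^2[t^{3m}]A(t)^{m+1}\lesssim\Big(\frac{10^3A(1/10)}{4^8}\Big)^m.$$
The values $A_0,\dots,A_6$ are $1,3,15,93,639,4653,35169$. Pascal's rule and the Cauchy–Schwarz inequality give $A_{k+1}\le9A_k$. Hence $A(1/10)<2.01$, and the base above is less than $0.0307$.

(3) The event says that $y$ and $z$ have equally many positions in each of the $3m+1$ gaps formed jointly by $x_1,x_2,x_3$. Since $\sum_k\binom{2k}kt^k=(1-4t)^{-1/2}$, its probability is
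$$\frac{(3m)!\,m!^2}{(5m)!}\,[t^m](1-4t)^{-(3m+1)/2}\lesssim\Big(\frac{27}{5^5}\cdot10\cdot\big(\tfrac53\big)^{3/2}\Big)^m<0.186^m,$$
where we again evaluated at $t=1/10$.

For the last claim, let $U,U'$ be independent and equally distributed on a finite set, and let $\iota$ be a permutation of that set. Then $\Pr(U=\iota(U'))\le\Pr(U=U')$ by Cauchy–Schwarz. Apply this to the triples of words, with $\iota$ exchanging the letters. In (3), do so conditionally on $x_1,x_2,x_3$. □

We also have to prevent $w(y,x)$ from being generated with $y$ in the role of $\mathtt b$. Call $x$ *safe* for $y$ if, with $y$ and $x$ fixed, a uniform $z$ satisfies $w(z,y)=w(y,x)$ with probability at most $4^{-m}$.

**Lemma 15** *Uniformly for all $y$ outside a set of measure $3^{-m}$, a uniform $x$ is safe for $y$ with probability at least $2^{-o(m)}$.*

**PROOF.** Except with probability at most $2^m\cdot0.02^{m/2}<3^{-m}$, the variable $y$ has at least $m/2$ positions in $[0.01,0.99]$. Let $r=\lceil12m/\log_2m\rceil$. Some $r$ consecutive ones among these positions span an interval $J$ of length $O(1/\log m)$. A uniform $x$ avoids $J$ with probability $2^{-o(m)}$.

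Given this, the number $i$ of positions of $x$ to the left of $J$ is binomial with a parameter in $[0.01,0.99]$. It takes each value with probability $O(m^{-1/2})$. At most $m^{1/4}$ gaps of $y$ are longer than $m^{-1/4}$. So $\ell_i(y)\le m^{-1/4}$ with conditional probability $1-o(1)$.

In that case $x$ is safe. Indeed, $w(y,x)$ has at least $r$ letters $\mathtt a$ that are preceded by exactly $i$ letters $\mathtt b$. Thus $w(z,y)=w(y,x)$ forces $r$ positions of $z$ into gap $i$ of $y$, which has probability at most $2^mm^{-r/4}\le4^{-m}$. □

**PROOF of Theorem 8(2).** We have $n^2=o\big(\binom{2m}m\big)$, and $n\le2^m$ for large $m$. So whp no word $w(y,x)$ equals $(\mathtt{ab})^m$ or $(\mathtt{ba})^m$. A substitution that generates $w(y,x)$ must then map one variable to $\mathtt a$, map another to $\mathtt b$, and erase the rest. Call a pair $(y',x')$ of distinct variables a *rival* of $(y,x)$ if $y'\ne y$ and $w(y',x')=w(y,x)$. If $(y,x)$ has no rival, then $w(y,x)$ is a witness for $y$. By Lemma 5 it suffices to find such an $x$ for every $y$.

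Let $R$ consist of the first $\min(n,\lfloor1.001^m\rfloor)$ variables. Each of the following claims holds whp.

*Claim 1. For every $y$, distinct ordered pairs of distinct variables from $R\cup\{y\}$ give distinct words.*

A pair and its reverse never give the same word. In any other case, the second pair has a member outside the first. Conditioning on all variables except this member, Lemma 14(1) bounds the probability of equality by $0.494^m$. The union bound is $n(|R|+1)^4\,0.494^m=o(1)$.

If $R$ contains all variables, this completes the proof. So assume that $|R|=\lfloor1.001^m\rfloor$.

*Claim 2. Every $x\in R$ has $Q(x)\le0.496^m$, and every $y$ has at least $40m$ safe variables in $R\setminus\{y\}$.*

The first part follows from Markov's inequality, as $1.001\cdot0.494<0.496$. For the second, whp no variable lies in the exceptional set of Lemma 15. Given any other $y$, the number of safe variables is binomial with mean at least $1.0005^m$. Chernoff's bound and a union bound over $y$ prove the claim.

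Call the first $40m$ safe variables in $R\setminus\{y\}$ the *tests* of $y$, and call the variables outside $R\cup\{y\}$ *outer*.

*Claim 3. No $y$ has $m$ tests $x$ such that the pairs $(y,x)$ have rivals whose sets of outer variables are non-empty and pairwise disjoint.*

We use the disjointness argument of Erdős and Tetali [5]. Condition on values of $R\cup\{y\}$ for which Claim 2 holds for $R$ and $y$. Fix a test $x$. The expected number of rivals of $(y,x)$ that contain an outer variable is at most
$$\lambda=n^2\Big/\binom{2m}m+2n|R|\,0.496^m+n\,4^{-m}=o(1).$$
The three terms cover two outer variables, one outer variable with a member of $R\setminus\{y\}$, and one outer variable with $y$ as second component. Events on disjoint sets of outer variables are independent. So the claim fails for $y$ with probability at most $\binom{40m}m\lambda^m\le(40e\lambda)^m=o(1/n)$.

*Claim 4. None of the four systems of equations in Lemma 14 is satisfied by distinct variables of which those in the roles of $x_1,x_2,x_3$ lie in $R$.*

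The expected number of solutions is at most $2|R|^3(n^5\,0.031^m+n^2\,0.19^m)=o(1)$.

Assume now that all claims hold and that, for some $y$, every test $x$ has a rival of $(y,x)$. Choose one rival for each test. By Claim 1, each contains an outer variable. Take a maximal family of chosen rivals with disjoint sets of outer variables. By Claim 3 it has fewer than $2m$ outer variables, and these meet every chosen rival. Hence one outer variable $z$ occupies the same component in the rivals of ten tests $p_1,\dots,p_{10}$. Let $z_1,\dots,z_{10}$ be the other components.

By Claim 1 the words $w(y,p_j)$ are distinct, and so the $z_j$ are distinct. Thus $z_j=y$ for at most one $j$. By Claim 4, $z_j=p_j$ for at most two $j$. On seven of the remaining indices, join $i$ and $j$ whenever $z_i=p_j$. This graph has maximum degree at most 2, so it has three pairwise non-adjacent vertices. For these, the eight variables $y,z,p_j,z_j$ are distinct. This contradicts Claim 4. □

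## 4 Exceptional Patterns and a Learnable Class of Density 1

For fixed $m$, Theorem 8 says that telltales become rare as $n$ grows. In fact they disappear altogether, although much later than in a random pattern. Let $\nu(m)$ be the supremum of the number of variables over all succinct patterns that have a telltale and no frequency above $m$.

**Theorem 16** *Over a binary alphabet, $\nu(m)$ is finite for every $m$, and*
$$2^{\Omega(m^2)}\le\nu(m)\le2^{O(m^2\log m)}\qquad(m\to\infty).$$
*The lower bound is attained by $m$-quasi-regular patterns. In particular, for each $m$, only finitely many languages of terminal-free patterns with frequencies at most $m$ have a telltale.*

**PROOF.** *Upper bound.* By Lemmas 3 and 5, every variable $y$ of such a succinct pattern has a witness $w_y$. Exchanging letters if necessary, we may assume that $w_y$ is generated by a substitution that marks $y$ by $\mathtt a$. Let $G_y$ consist of the vectors $v(y,x)$ together with $(1,\dots,1,0)$ and $(0,1,\dots,1)$. The substitutions that mark $y$ by $\mathtt a$ produce exactly the $\mathbb N$-linear combinations of $G_y$ as gap vectors.

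Choose a smallest $S_y\subseteq G_y$ that generates the gap vector of $w_y$. As observed by Eisenbrand and Shmonin [4], its subset sums are distinct. Otherwise two disjoint non-empty subsets would have equal sums, and shifting coefficients from one to the other would eliminate a vector. Thus $2^{|S_y|}\le(m|S_y|+1)^{m+1}$, which gives $|S_y|=O(m\log m)$. For each frequency there are at most $2^{2m+1}$ possible vectors, and so $2^{O(m^2\log m)}$ possible sets $S_y$.

Suppose that $z\ne y$ has the same frequency as $y$ and that $S_z=S_y$. Then some substitution generates $w_y$ and marks $z$ by $\mathtt a$. It must mark $y$ by $\mathtt b$, so $|w_y|\le2m$. A word is a witness for at most two variables, so this happens for at most $2^{2m+2}$ variables $y$. Every other $y$ is determined by its frequency and $S_y$. This proves the bound. The final statement follows because deleting inessential variables, one at a time, makes any pattern succinct.

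*Lower bound.* Let $m$ be large and $r=\lfloor m/10\rfloor$. A *block* is a pattern $\pi_1\cdots\pi_m$ in which each $\pi_i$ is a permutation of the same $r$ variables. For distinct $y,x$ in a block, let $u(y,x)\in\{0,1\}^m$ have $i$th entry 1 iff $x$ precedes $y$ in $\pi_i$. Let $U_y\subseteq\mathbb R^m$ be spanned by the vectors $u(y,x)$, by $(1,\dots,1)$ and by $(1,2,\dots,m)$. Its dimension is at most $r+1$. A subspace of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $2^d$ vectors from $\{0,1\}^m$ (cf. Odlyzko [15]).

Let $\alpha$ be a concatenation of blocks on disjoint variables such that $U_y\not\subseteq U_z$ whenever $y\ne z$. We claim that every $y$ has a witness. A substitution that generates a word with $m$ letters $\mathtt a$ marks some $z$ by $\mathtt a$, and the vector of the indices of these letters then lies in $U_z$. Map $y$ to $\mathtt a$, map each other variable $x$ of its block to $\mathtt b^{c_x}$, and erase the rest. The resulting vector of indices is
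$$(1,\dots,m)+\sum_xc_x\big((0,\dots,m-1)+u(y,x)\big).$$
For each $z\ne y$, it lies in $U_z$ only if $(c_x)_x$ lies in a certain proper subspace. Finitely many proper subspaces do not cover $\mathbb N^{r-1}$, so some choice gives a witness. A variable with a witness is essential. Hence $\alpha$ is succinct and has a telltale.

It remains to find many blocks. Call $y$ *central* in $\pi_i$ if at least $r/5$ variables stand on each side of it. Call a block *good* if each of its variables is central at least $m/2$ times, and $U_y\not\subseteq U_z$ for all distinct $y,z$ in it.

A uniformly random block is good whp. The first condition follows from Chernoff's bound. For the second, fix $y,z$ and a third variable $x$, and condition on the set of predecessors of $z$ in every $\pi_i$. This determines $U_z$. In each permutation, $x$ and $y$ are on the same side of $z$ with probability $2/3$. So this happens at least $m/2$ times, except with exponentially small probability. The corresponding entries of $u(y,x)$ are independent fair bits. Thus $u(y,x)\in U_z$ has probability at most $2^{r+1-m/2}$, and a union bound over $y,z$ applies.

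Next fix a subspace $U$ of dimension at most $r+1$, and a variable $y$ of a random block. There are at most $2^{r^2}$ families $(u(y,x))_x$ inside $U$. A family that makes $y$ central at least $m/2$ times has probability at most
$$\binom{r-1}{\lceil r/5\rceil}^{-m/2}\le4^{-rm/10}\le2^{-2r^2}.$$
So a uniformly random good block has $U_y\subseteq U$ with probability at most $2\cdot2^{-r^2}$. Take $t=\lfloor2^{r^2/3}\rfloor$ independent good blocks. The probability of an inclusion $U_y\subseteq U_z$ between different blocks is at most $2(tr)^2\,2^{-r^2}<1$. Hence $\nu(m)\ge tr=2^{\Omega(m^2)}$. □

Our last result shows that the assumption on the strategy in Corollary 7 cannot be dropped.

**Theorem 17** *Over a binary alphabet, $\mathrm{ePAT}_{\rm tf}$ has a learnable subclass of density 1.*

**PROOF.** Consider the patterns in which all frequencies are at least 2 and no factor of length 4 has two non-overlapping occurrences. By Lemma 9 and the remark following it, the class $\mathcal C$ of their languages has density 1. If $\alpha$ and $\beta=\phi(\alpha)$ are such patterns, then $|\phi(x)|\le3$ for all $x\in\mathrm{var}(\alpha)$, and so $|\beta|\le3|\alpha|$. By Fact 1, $L(\alpha)$ therefore has only finitely many proper sublanguages in $\mathcal C$. Choosing a word of $L(\alpha)$ outside each of them gives a telltale in respect of $\mathcal C$. Now apply Fact 2. □

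## 5 Conclusion

Over two letters, the property that Reidenbach found in $x_1^2x_2^2x_3^2$ is shared by almost all terminal-free E-pattern languages, and by all but finitely many of those with a given bound on the frequencies. Nevertheless, removing a class of density 0 restores learnability. In random quasi-regular patterns with $n$ variables, telltales return when the frequency passes $\log_2n$.

Two quantitative gaps remain. The bounds on $n$ in Theorem 8 differ by a factor polynomial in $m$, so the critical frequency is determined up to an additive term $O(\log\log n)$. The exponents in Theorem 16 differ by a factor $O(\log m)$.
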